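# Zipf's law from speed: the density of states of the fastest learning machines with local dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Learning Machines are believed to have an exponential density of states, and hence to obey Zipf's law. This has been derived by postulating that they maximise the entropy of their energy. We derive it from accuracy and speed instead. Consider $n$ binary units that flip one at a time, at bounded rate and with detailed balance, coupled to arbitrary hidden variables. Require them to reproduce $N$ training samples to a fixed accuracy, with a relaxation time within a constant factor of the shortest possible. We prove that, for any training set of Hamming diameter $D$, every such machine has $e^E$ states below energy $E$, up to a factor polynomial in $n$ and $N$, for $\log N\lesssim E\lesssim D/\log^2N$. If $\log N=o(n)$ and the data contain two macroscopic groups at extensive distance, the law holds over an extensive range, and with constant precision on most of it. For such data the dependence of the range on the relaxation time is optimal. A weaker version holds without detailed balance. We also determine, up to a polynomial factor, the shortest relaxation time compatible with any given density of states. Among stretched exponentials, the exponent $\gamma=1$ separates those that can relax in polynomial time at every temperature from those that cannot.

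## 1 Introduction

A system that stores a model of its environment can use that model only if it can move among the states it has stored. A population of neurons or a Boltzmann machine does this by changing its units one by one, and no unit is arbitrarily fast. A good machine must then be both accurate and quick, and in trained machines these two demands are seen to compete [9].

Such systems often obey Zipf's law: the $r$-th most probable state has a probability close to a constant over $r$ [2, 3]. Equivalently, the number of states with energy $-\log p(s)$ below $E$ grows as $e^E$. Marsili [1] studies systems with an exponential density of states under the name of *Optimal Learning Machines* (OLM). He finds that they lie at the boundary $\gamma=1$ between two regimes in a family of stretched exponential densities. He also argues that their equilibrium state ought to be dynamically accessible. This appears in Ref. [1] as a further requirement, separate from the density of states.

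The exponential density itself is obtained in Refs. [1, 4, 5, 6] by maximising the *relevance*, which is the entropy of the energy. This leaves open why a machine should have a broad distribution of energies in the first place. Refs. [7, 8] show that a fluctuating latent variable is enough to produce one, but not that a machine needs such a variable. Flat energy histograms are also known to help Monte Carlo methods cross a prescribed range of energies [11, 12, 13]. A training set, however, prescribes no such range. If its $N$ samples are distinct, they all have the same energy $\log N$.

Our goal is to show that the exponential density is a necessary consequence of being accurate and fast. We use the problem of Olesker-Taylor and Zanetti [10], which is to minimise the relaxation time while changing the target distribution by at most a fraction $\epsilon$. They construct fast chains on general graphs, with a bound on the total jump rate. We bound the rate of each unit, and ask what *all* nearly optimal solutions have in common.

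When the samples are far apart compared with $\log N$, the answer is Zipf's law (Theorem 2 and Corollary 5). The mechanism has two steps. To travel quickly between distant samples, a machine must have many units free to flip at the same time. This requires entropy, so the machine must visit states of high energy. To go to high energy and back, it must cross every intermediate energy $E$, and a shortage of states with respect to $e^E$ is a bottleneck. Neither step depends on the architecture or on the smoothness of the landscape.

Section 2 sets up the definitions. Section 3 states the optimisation problem and proves the main theorem. Section 4 takes the thermodynamic limit, removes detailed balance and returns to the ensemble of Ref. [1]. Section 5 discusses the scope of the results. The remaining proofs are in the appendices.

## 2 The density of states and the speed of a learning machine

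Let $s=(\sigma_1,\ldots,\sigma_n)$ with $\sigma_i=\pm1$, and let $|s-s'|$ be the Hamming distance. Logarithms are natural. For a distribution $p$, define

$$
E_s=-\log p(s),\qquad \mathcal N(E)=|\{s:E_s\le E\}|,\qquad z(E)=e^{-E}\mathcal N(E).
$$

These satisfy

$$
z(E)\le1,\qquad \int_E^\infty z(E')\,dE'=\sum_s\min\{p(s),e^{-E}\},\qquad z(E-y)\le e^yz(E)\quad(y\ge0).\tag{1}
$$

Thus $z$ is a probability density on $[0,\infty)$. It is the distribution of the energy, smoothed on a scale of order one. Zipf's law says that $z$ is flat. Indeed, if $z\ge z_0$ on an interval, the state of rank $r$ has probability between $z_0/r$ and $1/r$ whenever $\log(r/z_0)$ lies in that interval.

A *machine* is a stationary continuous-time Markov chain on pairs $(s,t)$, where the hidden variable $t$ ranges over any finite set. We require that

- each transition flips at most one spin of $s$;
- from any state, the transitions that flip a given spin have total rate at most one.

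The hidden variable may be arbitrarily fast. Except in Section 4.1, we also assume detailed balance. We write $p$ for the stationary distribution of $s$. The *relaxation time* is the inverse of the spectral gap.

The stationary flux between neighbours $s$ and $s'$ is symmetric, so it is at most $\min\{p(s),p(s')\}$. If the relaxation time is at most $T$, the variational formula for the gap therefore gives, for every function $f$ of $s$,

$$
\mathrm{Var}_p f\le T\,\mathcal D_p(f),\qquad 
\mathcal D_p(f)=\sum_{\langle s,s'\rangle}\min\{p(s),p(s')\}\,[f(s)-f(s')]^2 .\tag{2}
$$

The sum runs over the edges of the hypercube. Conversely, the best constant in Eq. (2) is the relaxation time of the Metropolis dynamics of $p$.

The form $\mathcal D_p$ is concave and homogeneous in $p$. For a product measure $\rho$, the Efron–Stein inequality [15] gives

$$
\mathrm{Var}_\rho f\le\sum_i\theta_i(1-\theta_i)\langle(\partial_if)^2\rangle_\rho\le\mathcal D_\rho(f).\tag{3}
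$$

Here $\theta_i$ is the probability of either value of spin $i$, and $\partial_if$ is the difference of $f$ between the two values.

Eq. (2) is all that we shall use about the dynamics, and it holds in two further cases. First, it passes to any subset of the spins with the same $T$, because a sum of minima is at most the minimum of the sums. Second, it holds for either layer of a restricted Boltzmann machine under alternating Gibbs sampling. The Dirichlet form of that chain is $\langle\mathrm{Var}(f\,|\,t)\rangle$, which is at most $\mathcal D_p(f)$ by Eq. (3) and concavity.

## 3 An optimisation problem

Let the training set be $\xi^1,\ldots,\xi^N\in\{\pm1\}^n$, with repetitions allowed. Let $q$ be its empirical distribution and $D\ge1$ its diameter. For $0<\epsilon\le1/2$, a machine has *accuracy* $\epsilon$ if, as in Ref. [10],

$$
p(s)\ge(1-\epsilon)\,q(s)\qquad\text{for all }s.\tag{4}
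$$

The remaining mass $\epsilon$ may be placed anywhere. Let $T^*$ be the infimum of the relaxation time over all machines of accuracy $\epsilon$.

### 3.1 A benchmark

We need only an upper bound on $T^*$. It is an auxiliary result, proved in Appendix A by a construction in the spirit of simulated tempering [14].

**Lemma 1.** *For every training set and every $0<\epsilon\le1/2$:*

*(i) $T^*\le11D/\epsilon$.*

*(ii) For each integer $1\le\ell\le D$, some machine of accuracy $\epsilon$ visits at most $ND2^\ell$ states and has relaxation time at most $40D^2/(\epsilon\ell)$.*

*(iii) Some Boltzmann machine with finite pairwise couplings and $N\lceil2\sqrt D\rceil$ hidden units has accuracy $\epsilon$ and Metropolis relaxation time at most $1000D/\epsilon$.*

For $K\ge1$, call a machine of accuracy $\epsilon$ *$K$-fast* if its relaxation time is at most $KD/\epsilon$. Every machine within a constant factor of the optimum is $K$-fast for a constant $K$. By (iii), this remains true if the optimum is taken only over pairwise Boltzmann machines.

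### 3.2 The exponential density of states

We say that the data contain *two groups of weight $a$ at distance $d$* if there are sets $G,G'$ of training points with $q(G),q(G')\ge a$ and $|s-s'|\ge d>0$ for all $s\in G$, $s'\in G'$. The other samples are unrestricted.

**Theorem 2.** *Let $p$ satisfy Eq. (4) with $0<\epsilon\le1/2$, and Eq. (2) with constant $T$.*

*(a) For any training set with $D\ge\log(4N)$,*

$$
\frac{e^E}{128\,nNT}\le\mathcal N(E)\le e^E\qquad\text{for}\qquad\log(2N)+1\le E\le\frac{D^2}{144\,T\log^2(4N)} .
$$

*(b) Suppose that the data contain two groups of weight $a$ at distance $d$. Put*

$$
E_0=\log\frac N\epsilon,\qquad E_1=\frac{a\,d^2}{32\,\epsilon T},
$$

*and assume that $\log(2N)\le\epsilon E_1$. Then $E_1\ge2E_0$, and*

$$
\int_{E_0}^{E_1}z(E)\,dE\le2\epsilon,\qquad\int_{E_0}^{E_1}\frac{dE}{z(E)}\le\frac{16\,nT}{a}.\tag{5}
$$

*Moreover, $z(E)\ge a/(32nT)$ for every $E\in[E_0+1,E_1]$.*

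The faster the machine, the longer the range over which it must obey Zipf's law. For fixed $a$ and $d/D$, the range in (b) is optimal up to a constant factor and an additive $\log(ND)$. Indeed, the machine of Lemma 1(ii) satisfies Eq. (2) with $T=40D^2/(\epsilon\ell)$, and $\log\mathcal N(E)$ never exceeds $\log(ND)+40D^2/(\epsilon T)$.

For $\ell=1$ that machine visits at most $2ND$ states and still relaxes in polynomial time. So polynomial relaxation alone does not imply a long Zipf range. The range is a consequence of being close to the optimum.

### 3.3 Two inequalities

The first inequality says that the rate of flips is limited by the entropy. It is the standard entropy form of edge isoperimetry on the hypercube [15].

**Lemma 3.** *Let $w\ge0$ be a function on $\{\pm1\}^n$ with total mass $W>0$. Then*

$$
\sum_{\langle s,s'\rangle}\min\{w(s),w(s')\}\le W\,H[w/W],
$$

*where $H$ is the Shannon entropy.*

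*Proof.* Take $W=1$. The chain rule gives $H[s]\ge\sum_iH[\sigma_i\,|\,\sigma_j,\,j\ne i]$. The entropy of a coin of bias $\theta$ is at least $\min\{\theta,1-\theta\}$. So the $i$-th term is at least the sum of $\min\{w(s),w(s')\}$ over the edges in direction $i$. ∎

The second inequality measures the cost of cutting off the states of high energy. Let $E_0<E_1$, with $\mathcal N(E_0)\ge1$, and define

$$
R=\int_{E_0}^{E_1}\frac{dE}{z(E)} .
$$

A similar integral gives the round-trip time in the diffusion approximation of Ref. [13]. Here no approximation is needed, even if one flip changes the energy by a large amount. Set $g(E)=R^{-1}\int_E^{E_1}dE'/z(E')$ on $[E_0,E_1]$, with $g=1$ below this interval and $g=0$ above it. Write $g_s=g(E_s)$.

**Lemma 4.** *If $0\le f\le1$ and $F(s)=f(s)g_s$, then*

$$
\mathcal D_p(F)\le2\sum_{\langle s,s'\rangle}\min\{p(s)g_s^2,\,p(s')g_{s'}^2\}\,[f(s)-f(s')]^2+\frac{2n}{R}.\tag{6}
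$$

*Proof.* Edges with an endpoint of zero probability do not contribute. Orient each other edge so that $E_s\le E_{s'}$. By the Cauchy–Schwarz inequality,

$$
(g_s-g_{s'})^2\le\int_{E_s}^{E_{s'}}e^E\,dE\int_{E_s}^{E_{s'}}g'(E)^2e^{-E}\,dE
\le\frac1{p(s')}\int_{E_s}^{E_{s'}}g'(E)^2e^{-E}\,dE .
$$

For each $E$, at most $n\mathcal N(E)$ edges have $E_s\le E<E_{s'}$. Multiplying by $p(s')$ and summing over the edges gives

$$
\mathcal D_p(g)\le n\int g'(E)^2z(E)\,dE=\frac nR .
$$

Now write

$$
F(s)-F(s')=g_{s'}[f(s)-f(s')]+f(s)(g_s-g_{s'}).
$$

Square, multiply by $p(s')$ and sum. Since $g$ is non-increasing, $p(s')g_{s'}^2$ is the minimum that appears in Eq. (6). ∎

### 3.4 Proof of Theorem 2

In both parts we bound $R$ from above. The pointwise bounds then follow from the last inequality in Eq. (1), which gives

$$
R\ge\int_0^1\frac{e^{-y}}{z(E)}\,dy\ge\frac1{2z(E)}\qquad(E_0+1\le E\le E_1).\tag{7}
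$$

By Eq. (4), every training point has $p\ge1/(2N)$, and the other states have total mass at most $\epsilon$.

*Part (b).* Put $y=1/(2\epsilon)\ge1$. Since $N\ge2$,

$$
E_0=\log(2N)+\log y\le y\log(2N)\le E_1/2 .
$$

By Eq. (1), $\int_{E_0}^\infty z\,dE\le\epsilon+Ne^{-E_0}=2\epsilon$. This is the first bound in Eq. (5).

For the second, take $f(s)=\max\{0,\,1-\mathrm{dist}(s,G)/d\}$. It changes by at most $1/d$ along an edge. Training points have $g_s=1$, so $F=1$ on $G$ and $F=0$ on $G'$. Both sets have probability at least $a/2$. Hence $\mathrm{Var}_pF\ge a/4$.

Let $w$ be the restriction of $p$ to the states with $E_s\le E_1$. There are at most $e^{E_1}$ such states. Splitting the entropy according to whether $s$ is a training point gives

$$
W\,H[w/W]\le\log2+\log N+\epsilon E_1\le2\epsilon E_1 .
$$

Since $p(s)g_s^2\le w(s)$, Eq. (2) and Lemmas 3 and 4 yield

$$
\frac a{4T}\le\mathcal D_p(F)\le\frac{4\epsilon E_1}{d^2}+\frac{2n}R=\frac a{8T}+\frac{2n}R .
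$$

So $R\le16nT/a$, and Eq. (7) gives the pointwise bound.

*Part (a).* We use an exponential test function, in the spirit of the bounds on the diameter by the spectral gap [16]. Put

$$
\lambda=\frac{\log(4N)}D\le1,\qquad\delta=e^{-\lambda D/2}=\frac1{\sqrt{4N}},\qquad E_0=\log(2N),\qquad E_1=\frac1{144\lambda^2T}.
$$

We may assume that $E_1\ge E_0+1$. Take two samples at distance $D$. The open balls of radius $D/2$ around them are disjoint, so one of them has probability at most $1/2$. Call its centre $\xi$, and set

$$
h(s)=e^{-\lambda|s-\xi|},\qquad f(s)=\max\{0,\,h(s)-\delta\},\qquad Q=\langle F^2\rangle_p .
$$

The function $F$ vanishes outside that ball, so $\mathrm{Var}_pF\ge Q/2$ by the Cauchy–Schwarz inequality. Also $F(\xi)=1-\delta\ge1/2$, so

$$
Q\ge\frac1{8N}=\frac{\delta^2}2 .
$$

Along an edge, $|f(s)-f(s')|\le(e^\lambda-1)\min\{h(s),h(s')\}$, and $(e^\lambda-1)^2\le3\lambda^2$. Let $w(s)=p(s)g_s^2h(s)^2$. It is supported on at most $e^{E_1}$ states. Since $h\le f+\delta$, its total mass satisfies $W\le2Q+2\delta^2\le6Q$. Eq. (2) and Lemmas 3 and 4 now give

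$$
\frac Q{2T}\le6\lambda^2WE_1+\frac{2n}R\le36\lambda^2E_1Q+\frac{2n}R=\frac Q{4T}+\frac{2n}R .
$$

Hence $R\le8nT/Q\le64nNT$. The lower bound follows from Eq. (7), and the upper bound is $z\le1$. ∎

Part (b) also holds when accuracy is measured by the likelihood. Replace Eq. (4) by $D_{KL}(q\|p)\le\epsilon\le a^2/8$. The mass outside the data is then at most $1-e^{-\epsilon}\le\epsilon$. By Pinsker's inequality each group has mass at least $3a/4$, of which at most $Ne^{-E_0}=\epsilon$ lies above $E_0$. So $F$ still takes each of the values $0$ and $1$ with probability at least $a/2$, and the rest of the proof is unchanged.

## 4 The thermodynamic limit

Insert $T=KD/\epsilon$ in Theorem 2(a), and $T=Kn/\epsilon$ in Theorem 2(b). This gives the result announced in the introduction.

**Corollary 5.** *Fix $K\ge1$ and $0<\epsilon\le1/2$. Consider any sequence of $K$-fast machines with $n\to\infty$.*

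*(a) For any training sets with $\log(nN)\log^2(4N)=o(D)$,*

$$
\log\mathcal N(E)=E-O(\log(nN))\qquad\text{uniformly for}\qquad\log(2N)+1\le E\le\frac{\epsilon D}{144K\log^2(4N)} .
$$

*The error is negligible compared with the length of the range.*

*(b) Suppose that $\log N=o(n)$ and that the data contain two groups of weight $a$ at distance $\alpha n$, with $a,\alpha>0$ fixed. Write*

$$
\mathcal N(E)=\zeta(E)\,\frac\epsilon n\,e^E .
$$

*Then, for large $n$,*

$$
\int_{\log(N/\epsilon)}^{a\alpha^2n/(32K)}\left[\zeta(E)+\frac1{\zeta(E)}\right]dE\le\frac{18K}{a}\,n .\tag{8}
$$

By Eq. (8), $\zeta$ lies between $1/L$ and $L$ on all but a fraction $O(1/L)$ of an extensive range of energies, for every $L\ge1$. So speed fixes both the exponent and the order of the prefactor $\epsilon/n$. A finite fraction of the mass that Eq. (4) leaves free must be spread evenly over this range.

Part (b) applies, for example, to $N\ge2$ independent uniform patterns with $\log N=o(n)$. With high probability all their distances exceed $n/3$, and one may take $a=\alpha=1/3$.

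### 4.1 Machines out of equilibrium

Living systems need not satisfy detailed balance, so we now drop it and keep only the bound on the rates. Suppose that the *whole* training set splits into two groups $G,G'$ of weight $a$ at distance $d\ge2$. A *passage* is a piece of trajectory that leaves $G$ and reaches $G'$ without visiting either in between. We measure speed by the mean number $J$ of passages per unit time.

**Theorem 6.** *For such data, every machine of accuracy $\epsilon$, reversible or not, satisfies*

$$
J\le n\,z(E)+\frac{e^2\epsilon\sqrt{2nE}}{d-1}+n\,e^{E/2+1-d}\qquad\text{for all }E\ge\log(2N).\tag{9}
$$

*Some machine of accuracy $\epsilon$ has $J\ge a\epsilon/[4(1+\log n)]$.*

The proof is in Appendix B. Fix $\epsilon$ and $a$, let $d\ge\alpha n$, and take any machine whose $J$ is within a constant factor of the largest possible. For a small constant $c>0$ and large $n$, the last two terms of Eq. (9) are each at most $J/4$ when $E\le cn/\log^2n$. Hence

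$$
\frac J{2n}\,e^E\le\mathcal N(E)\le e^E\qquad\text{for}\qquad\log(2N)\le E\le\frac{cn}{\log^2n}.
$$

### 4.2 Accessible densities of states

So far the data were given and the spectrum was free. Now let the probabilities $p_1\ge\cdots\ge p_{2^n}>0$ be given, and let the landscape, which assigns them to states, be free. Put $P_r=p_1+\cdots+p_r$ and

$$
B=\max_{1\le r<2^n}\frac{\min\{P_r,\,1-P_r\}}{r\,p_{r+1}} .
$$

**Theorem 7.** *The infimum $T_{\min}$ of the relaxation time, over all landscapes and all reversible machines with this spectrum, satisfies*

$$
\frac B{2n}\le T_{\min}\le8n^2B .
$$

The proof is in Appendix C. We apply it to the Gibbs distributions of Ref. [1]. With $\tilde n=n\log2$, take the levels $u_r=\Delta(\tilde n-\log r)^{1/\gamma}$ and the inverse temperature $\gamma(\mu\tilde n)^{1-1/\gamma}$, where $\mu$ is the relative size of the environment. Then

$$
r\,p_r\propto e^{\tilde n\,\phi(\log r/\tilde n)},\qquad\phi(y)=y+\kappa(1-y)^{1/\gamma},\qquad\kappa=\gamma\Delta\mu^{1-1/\gamma}.
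$$

**Corollary 8.** *Fix $\gamma,\kappa>0$. If $\gamma\ge1$ or $\kappa\le\gamma$, then $T_{\min}=O(n^3)$. Otherwise $T_{\min}\ge e^{cn}$ for some $c>0$ and all large $n$.*

*Proof.* In the first case $\phi$ is concave or increasing, so $rp_r$ is unimodal. Then $p_j\le(r+1)p_{r+1}/j$ holds either for all $j\le r$ or for all $j>r$. Summing over $j$ gives $B\le2(n+1)$.

In the second case $\phi$ is strictly convex, with $\phi'(0)<0<\phi'(1)$. It therefore has an interior minimum $y^*$. Let $r+1$ be the integer closest to $e^{\tilde ny^*}$. Since $P_r\ge p_1$ and $1-P_r\ge2^{n-1}p_{2^n}$ for large $n$,

$$
\log B\ge\tilde n\,[\min\{\phi(0),\phi(1)\}-\phi(y^*)]-O(1).\qquad∎
$$

For $\gamma<1$, the freezing transition of these Gibbs distributions is at $\kappa=1$. So at the transition and throughout the frozen phase, no landscape relaxes in polynomial time, however smooth it is.

## 5 Discussion

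Ref. [1] asks of a learning machine both an exponential density of states and a dynamically accessible equilibrium. In the setting studied here, the second requirement, taken close to its limit, implies the first. It also selects the slope one, which is the critical point $\gamma=\Delta=1$. No assumption on the distribution of energies enters the optimisation problem.

Two further properties suggested in Ref. [1] have counterparts here. The bounds do not depend on the number of hidden variables, so they are unchanged when details are added to the environment. They are also inherited by sub-systems, because Eqs. (2) and (4) pass to marginals. In the setting of Corollary 5(b), every subset of spins on which the two groups remain at extensive distance obeys Zipf's law over an extensive range.

The results have the following limits.

- They concern machines that are fast. We do not show that any training algorithm finds them.
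- They are asymptotic, and they describe the states beyond the $N$ stored ones. For an internal layer, $q$ should be read as the distribution of the codewords that the layer stores, and the hypotheses must hold for those codewords.
- The bound on the rate of *each* unit is essential. If only the total rate were bounded by $n$, two opposite patterns joined by a single path of $n+1$ states would relax in time $O(n/\epsilon)$. Samplers that make arbitrary global moves are not covered either.

The theory makes a prediction that can be tested. For clustered data, Theorem 2 forces a Zipf range of order $d^2/(\epsilon T)$. The error, the relaxation time and the spectrum can all be measured in small Boltzmann machines [5, 9], so one can ask how closely training follows this relation.

## Appendix A. Proof of Lemma 1

### A.1 Parts (i) and (ii)

Let $k=\lceil D/\ell\rceil$. For each sample $\xi^b$, divide the spins on which it differs from $\xi^1$ into $k$ blocks of size at most $\ell$, some possibly empty.

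Define product measures $\rho_{b,x}$, for $0\le x\le1$, as follows. At $x=(j-1+y)/k$, with $1\le j\le k$ and $0\le y\le1$, the blocks before the $j$-th agree with $\xi^b$. Each spin of block $j$ agrees with $\xi^b$ with probability $\theta=\sin^2(\pi y/2)$. All other spins agree with $\xi^1$. Thus $\rho_{b,0}$ and $\rho_{b,1}$ are the point masses at $\xi^1$ and $\xi^b$. The distribution

$$
p=\frac1N\sum_{b=1}^N\left[(1-\epsilon)\rho_{b,1}+\epsilon\int_0^1\rho_{b,x}\,dx\right]
$$

has accuracy $\epsilon$ and is supported on at most $Nk2^\ell\le ND2^\ell$ states.

Let $m_b(x)=\langle f\rangle_{\rho_{b,x}}-f(\xi^1)$. Its derivative is $d\theta/dx$ times a sum of at most $\ell$ terms $\pm\langle\partial_if\rangle$. Also $(d\theta/dx)^2=\pi^2k^2\theta(1-\theta)$. The Cauchy–Schwarz inequality and Eq. (3) give

$$
m_b'(x)^2\le\pi^2k^2\ell\,\mathcal D_{\rho_{b,x}}(f).
$$

Since $m_b(0)=0$, we have $m_b(x)^2\le\int_0^1(m_b')^2$ for all $x$. By concavity of $\mathcal D$,

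$$
\frac1N\sum_b\max_xm_b(x)^2\le\frac{\pi^2k^2\ell}{\epsilon}\,\mathcal D_p(f).
$$

Now $\langle(f-f(\xi^1))^2\rangle_p$ is the average of $\mathrm{Var}_{\rho_{b,x}}f+m_b(x)^2$ over the mixture. By Eq. (3) and concavity, the variances contribute at most $\mathcal D_p(f)$. So the Metropolis dynamics of $p$ has relaxation time at most $1+\pi^2k^2\ell/\epsilon$. Taking $\ell=D$ gives (i), and $k\le2D/\ell$ gives (ii).

### A.2 Part (iii)

We first build a chain whose hidden variable moves on a tree. We bound its gap by a decomposition argument of the kind used in Ref. [17].

Let $M=\lceil2\sqrt D\rceil$ and $\eta=\epsilon/2$. Take equally spaced angles $\varphi_0<\cdots<\varphi_M$ in $(0,\pi/2)$, with $\sin^2\varphi_0=\cos^2\varphi_M=\eta/n$. Under the product measure $\rho_{b,j}$, spin $i$ differs from $\xi^1_i$ with probability $\sin^2\varphi_j$ if $\xi^b_i\ne\xi^1_i$, and with probability $\eta/n$ otherwise.

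The measures $\rho_{b,0}$ coincide. We regard the pairs $v=(b,j)$ as the nodes of a tree made of $N$ paths joined at a root $j=0$. Give weight $w_v=\eta/M$ to the root, $(1-\eta)/N$ to each leaf, and $\eta/(NM)$ to every other node. Let $P(s,v)=w_v\rho_v(s)$. Since $\rho_{b,M}(\xi^b)\ge1-\eta$, the marginal of $s$ is at least $(1-\eta)^2q$. This satisfies Eq. (4), with strict inequality on the data.

For adjacent nodes,

$$
\sum_s\sqrt{\rho_v(s)\rho_{v'}(s)}\ge\cos^D\frac{\pi}{2M}\ge1-\frac{\pi^2}{32}>\frac23 .
$$

The square of the left side is at most $2\sum_s\min\{\rho_v,\rho_{v'}\}$, so $\sum_s\min\{\rho_v,\rho_{v'}\}\ge2/9$.

For a function $f(s,v)$, let $m_v$ and $V_v$ be its mean and variance under $\rho_v$. Write $m_v-m_{v'}$ as the sum of the three differences along $m_v$, $f(s,v)$, $f(s,v')$, $m_{v'}$. Squaring and summing against $\min\{\rho_v,\rho_{v'}\}$ gives

$$
\frac29(m_v-m_{v'})^2\le3\Big[V_v+V_{v'}+\sum_s\min\{\rho_v,\rho_{v'}\}\,[f(s,v)-f(s,v')]^2\Big].
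$$

Let $\mathcal D$ be the Metropolis Dirichlet form of $f$ under $P$, for spin flips and moves along the tree. Eq. (3) bounds $\sum_vw_vV_v$ by the spin-flip part of $\mathcal D$. Every node has $w_v\ge\eta/(NM)$ and $2w_v\ge\eta\deg(v)/(NM)$. Summing over the edges of the tree therefore gives

$$
\frac\eta{NM}\sum_{\langle v,v'\rangle}(m_v-m_{v'})^2\le27\,\mathcal D .
$$

Each path has $M$ edges and, without the root, weight at most $1/N$. Hence

$$
\mathrm{Var}_Pf\le\sum_vw_v\left[V_v+(m_v-m_{\rm root})^2\right]\le\left(1+\frac{27M^2}\eta\right)\mathcal D\le\frac{500D}\epsilon\,\mathcal D .
$$

It remains to realise this chain with pairwise couplings. Use hidden units $\tau_{b,j}\in\{0,1\}$, for $1\le j\le M$. Encode the node $(b,j)$ by switching on exactly $\tau_{b,1},\ldots,\tau_{b,j}$. Take as log-weight

$$
\log P(s,{\rm root})+\sum_{b,j}\tau_{b,j}\log\frac{P(s,(b,j))}{P(s,(b,j-1))}-\Gamma\,C(\tau),
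$$

where

$$
C(\tau)=\sum_b\sum_{j'<j}\tau_{b,j}(1-\tau_{b,j'})+\sum_{b<b'}\sum_{j,j'}\tau_{b,j}\tau_{b',j'} .
$$

Each $\log P(s,v)$ is affine in $s$, so the interactions are pairwise. The penalty $C$ vanishes exactly on the encoded nodes, where the weight equals $P$. If $C>0$, switching off the highest active unit of an offending path lowers $C$.

As $\Gamma\to\infty$, the Metropolis generator converges to a matrix that is block triangular in the value of $C$. The block $C=0$ is the chain analysed above. Every other block is left at rate at least one from each of its states, so its eigenvalues have real part at most $-1$. The eigenvalues and the stationary distribution converge. Hence a large finite $\Gamma$ gives accuracy $\epsilon$ and relaxation time at most $1000D/\epsilon$. ∎

## Appendix B. Proof of Theorem 6

Let $U=\{s:E_s\le E\}$, which contains all the training points. Let $A$ be the adjacency matrix of the subgraph induced on $U$, and let $\Lambda_0\le n$ be its norm. Bounds on $\Lambda_0$ in terms of $|U|$ are known [18], and a simple one suffices. Counting closed walks gives, for $y>0$,

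$$
e^{y\Lambda_0}\le\mathrm{tr}\,e^{yA}\le|U|\cosh^ny\le e^{E+ny^2/2}.
$$

Optimising over $y$ gives $\Lambda_0\le\Lambda$, where $\Lambda=\sqrt{2nE}$. Put $t_0=(d-1)/(e^2\Lambda)$. Every passage belongs to at least one of three classes.

*Passages that leave $U$.* In a stationary state, exits from $U$ are as frequent as entries. Entries use at most $n|U|$ edges, each from a state of probability less than $e^{-E}$. So these passages occur at rate at most $nz(E)$.

*Passages that last at least $t_0$.* Their duration is spent outside the data, where the machine is for at most a fraction $\epsilon$ of the time. They occur at rate at most $\epsilon/t_0$.

*Shorter passages that stay in $U$.* The first $d$ flips form a walk $s_0,\ldots,s_d$ in $U$. For a given walk, the first flip occurs at stationary rate at most $p(s_0)$. Each later flip has rate at most one, whatever the hidden state. So the remaining $d-1$ prescribed flips follow within time $t_0$ with probability at most $t_0^{d-1}/(d-1)!$. The sum of $p(s_0)$ over all such walks is at most $\Lambda_0^d|U|^{1/2}$, by the Cauchy–Schwarz inequality. The rate of this class is therefore at most

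$$
n\,e^{E/2}\frac{(\Lambda t_0)^{d-1}}{(d-1)!}\le n\,e^{E/2}\left(\frac{e\Lambda t_0}{d-1}\right)^{d-1}=n\,e^{E/2+1-d}.
$$

Adding the three rates proves Eq. (9).

For the second claim, let the hidden variable be the index $b$ of a sample. Each spin that disagrees with $\xi^b$ flips at rate one. When $s=\xi^b$, the index is redrawn uniformly at rate $\omega=\epsilon/(1+\log n)$.

A trip between samples takes mean time at most $1+\log n$. So the machine rests for a fraction at least $1/(1+\epsilon)\ge1-\epsilon$ of the time, shared equally among the samples. This gives Eq. (4). Trips start at rate at least $\omega/2$. A fraction $q(G)q(G')\ge a/2$ of them go from $G$ to $G'$, and each of these contains a passage. Hence $J\ge a\omega/4$. ∎

## Appendix C. Proof of Theorem 7

For the lower bound, apply Eq. (2) to the indicator of the $r$ most probable states. Its variance is at least $\frac12\min\{P_r,1-P_r\}$, and its Dirichlet form is at most $nr\,p_{r+1}$.

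For the upper bound, read each state as the binary expansion of an integer $x\in\{0,\ldots,2^n-1\}$, and set $p(x)=p_{x+1}$. The sets $Q_k=\{x<2^k\}$ are nested subcubes, as in the hierarchical model of Ref. [19]. Fix $f$, write $\mathcal D=\mathcal D_p(f)$, and let $m_k$ be the uniform average of $f$ on $Q_k$.

Every edge of $Q_k$ has weight at least $p_{2^k}$. The first inequality of Eq. (3), for the uniform measure on $Q_k$, gives

$$
p_{2^k}\sum_{x\in Q_k}[f(x)-m_k]^2\le\frac{\mathcal D}2 .\tag{10}
$$

Restricting the sum to $Q_{k-1}$ and using Jensen's inequality,

$$
(m_k-m_{k-1})^2\le\frac{\mathcal D}{2^kp_{2^k}} .\tag{11}
$$

Partition the states into the shells $S_0=Q_1$ and $S_k=Q_{k+1}\setminus Q_k$, for $1\le k<n$. Each non-zero $x\in S_k$ has the neighbour $x-2^k\in Q_k$, and $p(x)\le p_{2^k}\le p(x-2^k)$. Comparing $f(x)$ with its value at this neighbour, and using Eq. (10) and $m_0=f(0)$, gives

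$$
\sum_{x\in S_k}p(x)[f(x)-m_k]^2\le3\,\mathcal D .
$$

Choose $k^*$ so that the shells below it, and the shells above it, have total mass at most $1/2$ each. Expand $m_k-m_{k^*}$ into at most $n$ increments. The increment $m_j-m_{j-1}$ is used by shells of total mass $\min\{P_{2^j},1-P_{2^j}\}$. By Eq. (11), the Cauchy–Schwarz inequality and $p_{2^j}\ge p_{2^j+1}$,

$$
\sum_kp(S_k)(m_k-m_{k^*})^2\le n\sum_{j=1}^{n-1}\frac{\min\{P_{2^j},1-P_{2^j}\}}{2^jp_{2^j}}\,\mathcal D\le n^2B\,\mathcal D .
$$

Therefore $\mathrm{Var}_pf\le(6n+2n^2B)\mathcal D$. The term $r=1$ shows that $B\ge1$. So the Metropolis dynamics of this landscape relaxes in time at most $8n^2B$. ∎
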